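\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathrm{E}_p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}

\title[Coresets below the effective dimension]{Hilbert Coresets Below the Effective Dimension via Antithetic Sampling}
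\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hilbert coreset replaces a sum of $N$ log-likelihood functions by a nonnegative combination of $M$ of them. The Frank--Wolfe guarantee of Campbell and Broderick decays like $M^{-1/2}$ until a geometric term, governed by an inradius, takes over. More recent guarantees use the covariance spectrum of the log-likelihoods. They spend about one point on each significant direction, which is necessary in the worst case. We prove a guarantee for arbitrary datasets that recovers these spectral bounds up to constants and improves on them when the data are incoherent. In dimension $d$ it multiplies the importance sampling error by a factor of order $e^{-cqM/d}$, where $q\geq1$ does not depend on the conditioning of the norm. For independent data satisfying a moment condition, in the regime where the relevant sizes are polynomially related, $q$ is of order $\log N$. A single point then accounts for up to order $\log N$ directions. For Gaussian data with any covariance, a matching lower bound determines the optimal coreset size in this regime up to a constant factor. The construction couples two importance samples so that their errors nearly cancel.
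\end{abstract}

\maketitle

\section{Introduction}

Most algorithms for Bayesian inference evaluate the log-likelihood many times, and each evaluation touches every observation. A Bayesian coreset \citep{Huggins16} lowers this cost by substituting a small weighted subset for the dataset. The weights are kept nonnegative, so that properties such as log-concavity survive the substitution. Since the cost of inference is then proportional to the size of the subset, the central theoretical question is how many points a given accuracy requires.

\citet{CB19} posed this question in a Hilbert space of log-likelihood functions. Their main theorem shows that $M$ steps of the Frank--Wolfe algorithm give an error of order $M^{-1/2}$, and eventually a geometrically small one. The geometric rate depends on the radius of the largest ball around the target that fits inside the convex hull of the rescaled data, so one thin direction can make it arbitrarily slow. Subsequent work improved the scaling of the weights \citep{CB18}, introduced other optimization methods \citep{CBer19,Zhang21}, and bounded the posterior error directly \citep{C24}.

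Stronger guarantees for the Hilbert space problem have come from kernel quadrature and thinning, where the error is controlled by the spectrum of the data \citep{HOL22,Carrell25,H26}. The best general result we know of is due to \citet{NSU26}. It shows that nonnegative weights attain the spectral rate that is optimal even for signed weights. Equivalently, the coreset size can be taken proportional to an \emph{effective dimension}. Related results include a sharp dimension-dependent approximate Carath\'eodory theorem \citep{T26} and entropy bounds for greedy approximation with signed weights \citep{LS24}.

Spectral bounds are tight on a simplex, which has only one data point per direction. The datasets for which coresets are intended have many points per direction, and choosing one of them carries about $\log N$ units of information. Sparse regression codes exploit this freedom for a dictionary of independent standard Gaussian vectors \citep{VST14}. A coreset, however, must be built from the data as given, and these are in general anisotropic, skewed, and far from Gaussian.

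In this work we show that the same gain is available for any dataset whose whitened vectors are nearly orthogonal on average, under mild conditions on leverage and skewness. If $\lambda_1,\lambda_2,\dots$ are the covariance eigenvalues, we reach error $\epsilon$ with a number of points of order
\[
1+\sum_j\min\Big\{1,\ \frac1q\log\Big(1+\frac{q\lambda_j}{\epsilon^2}\Big)\Big\}.
\]
The value $q=1$ is always allowed and gives the effective dimension. Larger values are allowed up to the logarithm of an explicit statistic of the dataset (Theorem~\ref{thm:main} and Corollary~\ref{cor:spec}). We show that $q$ can be taken of order $\log N$ for a broad class of independent data (Theorem~\ref{thm:iid}), and that the resulting size is optimal for Gaussian data (Theorem~\ref{thm:lower}). The main tool is a Gaussian approximation for weighted sums that have fewer terms than dimensions. Proofs are collected in Appendix~\ref{sec:proofs}.

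\section{Background}\label{sec:background}

Let $\cL_1,\dots,\cL_N$ be log-likelihood functions, regarded as vectors in a real separable Hilbert space. Write $\cL=\sum_n\cL_n$ and $\cL(w)=\sum_nw_n\cL_n$. Fix scales $\sigma_n>0$ and let $\sigma=\sum_n\sigma_n$. A \emph{coreset} is a vector $w\geq0$ with $\sum_n\sigma_nw_n=\sigma$. Its \emph{size} is its number of nonzero entries, and its \emph{error} is $\|\cL(w)-\cL\|$. \citet{CB19} take $\sigma_n=\|\cL_n\|$; our main theorem holds for any scales. Define
\begin{equation}\label{eq:x}
p_n=\frac{\sigma_n}{\sigma},\qquad x_n=\frac{\cL_n}{p_n}-\cL,\qquad \Sigma=\Ep[x\otimes x],\qquad V=\tr\Sigma,
\end{equation}
where $\Ep$ is the average over an index with distribution $p$. A prime will denote an independent copy. We have $\Ep x=0$, and any nonzero $a\in\R_+^N$ defines a coreset through
\begin{equation}\label{eq:normalize}
w_n=\frac{a_n}{p_n\sum_{n'}a_{n'}},\qquad \cL(w)-\cL=\frac{\sum_na_nx_n}{\sum_na_n}.
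\end{equation}

Importance sampling with $M$ independent draws from $p$ has mean squared error $V/M$. For $\sigma_n=\|\cL_n\|$, the Frank--Wolfe guarantee of \citet[Theorem 4.4]{CB19} is
\begin{equation}\label{eq:fw}
\|\cL(w)-\cL\|\leq\frac{\sigma\eta\bar\eta\nu}{\sqrt{\bar\eta^2\nu^{-2(M-2)}+\eta^2(M-1)}},\qquad \nu^2=1-\frac{r^2}{\sigma^2\bar\eta^2}.
\end{equation}
Here $\sigma^2\eta^2=V$, the number $\sigma\bar\eta$ is the diameter of $\{x_n\}$, and $r$ is the distance from $0$ to the relative boundary of the convex hull of $\{x_n\}$. The bound of \citet[Theorem 1.4]{NSU26} uses $O(m)$ nonnegative weights and has squared error at most $1/m$ times the sum of all but the $m$ largest eigenvalues of the second-moment operator.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, $|\cdot|$ is the Euclidean norm, and $t_+=\max\{t,0\}$.

\section{Effective dimension and coherence}\label{sec:coherence}

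We measure coreset size with the following family of quantities.

\begin{definition}
For $q\geq1$, $\epsilon>0$, and a covariance operator $\Sigma$ with eigenvalues $\lambda_j(\Sigma)$, let
\[
\psi_q(t)=\min\Big\{1,\frac{\log(1+qt)}{q}\Big\},\qquad d_q(\Sigma,\epsilon)=\sum_j\psi_q\big(\lambda_j(\Sigma)/\epsilon^2\big).
\]
\end{definition}

Up to constants, $d_1$ is the usual effective dimension $\sum_j\min\{1,\lambda_j(\Sigma)/\epsilon^2\}$. The function $\psi_q$ is nondecreasing and concave in $t$. It is nonincreasing in $q$, while $q\psi_q$ is nondecreasing in $q$. Moreover,
\begin{equation}\label{eq:psi}
\psi_q(bt)\leq b\,\psi_q(t)\quad(b\geq1),\qquad \psi_q(t)\geq\tfrac12\min\{t,1/q\}.
\end{equation}

One cannot replace $d_1$ by $d_q$ with large $q$ for all datasets. If the $\cL_n$ are orthonormal and the scales are equal, every coreset of size $M$ has squared error at least $N-M$. At $M=N/2$ this is a constant fraction of $V/M$. An improvement must therefore use more about the data than their covariance.

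Let $U$ be a subspace of dimension $k$, with orthogonal projection $P$, such that the covariance of $Px$ is nondegenerate on $U$. Let $\lambda_1\geq\dots\geq\lambda_k>0$ be the eigenvalues of this covariance, and use its eigenbasis to identify $U$ with $\R^k$. Set
\begin{equation}\label{eq:white}
\Lambda=\diag(\lambda_j),\qquad \phi_n=\Lambda^{-1/2}Px_n,\qquad x_n^\perp=x_n-Px_n,\qquad \tau=\Ep\|x^\perp\|^2.
\end{equation}
The whitened vectors satisfy $\Ep\phi=0$ and $\Ep\phi\phi^T=I$.

\begin{definition}\label{def:beta}
The \emph{coherence} $\mu$, \emph{leverage} $B$, and \emph{balance} $\rho$ of the data on $U$ are the positive numbers given by
\[
\mu^2=\frac{\Ep\ip{\phi}{\phi'}^4}{k^3},\qquad B=\max_n\frac{|\phi_n|^2}{k},\qquad \rho^2=\min_{|y|=1}\Ep\ip{y}{\phi}_+^2 .
\]
We combine them into $\beta(U)=\rho^4/(B^4\mu)$, and set $\beta(\{0\})=1$.
\end{definition}

These constants do not change under an invertible linear transformation of the projected data. We always have $\rho\leq1\leq B$. Since $\Ep\ip{\phi}{\phi'}^2=k$, Jensen's inequality gives
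\begin{equation}\label{eq:mumin}
\mu\geq k^{-1/2}.
\end{equation}
Symmetric data have $\rho^2=1/2$, and a simplex has $\mu$ close to $1$. For the independent data of Section~\ref{sec:iid}, $\mu^2$ is at most of order $1/k+k/N$.

\section{Antithetic coresets}\label{sec:main}

Suppose that we can draw an importance sample whose error is close to a Gaussian vector $G$ chosen in advance. A second sample drawn for $-G$ then has nearly the opposite error, and the average of the two is accurate. This is a form of antithetic sampling \citep{HM56}. Section~\ref{sec:anti} constructs such samples, and Section~\ref{sec:guarantee} turns them into a coreset.

\subsection{Weight construction via antithetic sampling}\label{sec:anti}

In this subsection, $p$ is a positive probability vector and the vectors $\phi_n\in\R^k$ satisfy
\begin{equation}\label{eq:flat}
\Ep\phi=0,\qquad \Ep\phi\phi^T=I,\qquad |\phi_n|^2\leq2k,\qquad \Ep\ip{\phi}{\phi'}^4\leq\mu^2k^3.
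\end{equation}
Fix $\gamma\geq1$, $m\geq\max\{1,k/\gamma\}$, and integers $0\leq\ell_1,\dots,\ell_k\leq K$. The parameter $\gamma$ controls how much information a draw carries, and $4^{-\ell_j}$ is the variance reduction sought in coordinate $j$.

The draws are arranged in levels $i=0,\dots,K$. Let
\[
h_i(n)=\sum_{j=1}^k\frac{\phi_{nj}^2}{1+4^{i-\ell_j}},\qquad k_i=\Ep h_i,
\]
and for $i\geq1$ let
\[
m_i=\Big\lceil\frac{2k_i+m}{\gamma}\Big\rceil,\qquad b_i(n)=\Big(m_i+\frac{h_i(n)-k_i}{\gamma}\Big)^{1/2}.
\]
Let $b_0=A-\sum_{i\geq1}2^{-i}b_i$, where $A\in[6\sqrt m,7\sqrt m]$ is chosen so that $m_0=\Ep b_0^2$ is an integer. Finally put
\[
v_i=4^{-i}/A^2,\qquad \pi_i(n)=p_nb_i(n)^2/m_i.
\]
Level $i$ consists of $m_i$ draws from $\pi_i$, and a draw of $n$ receives weight $\sqrt{v_i}/b_i(n)$.

Number the draws $t=1,\dots,T$, beginning with level $K$ and ending with level $0$. For a draw $t$ in level $i$, define
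\[
J_t(n)=\frac{\sqrt{v_i}}{b_i(n)}\phi_n,\qquad X_t=J_t-\mathrm{E}_{\pi_i}J_t,\qquad H_t=H_{t-1}+\Cov_{\pi_i}X_t,
\]
starting from $H_0=\diag(v_{\ell_j})$. Let $\mathcal T_t$ be the map that carries $\cN(0,H_t)$ to the mixture $\sum_n\pi_i(n)\,\cN(X_t(n),H_{t-1})$ and is the increasing triangular (Knothe--Rosenblatt) map in the coordinates $H_t^{-1/2}z$. It is evaluated one coordinate at a time, by inverting the distribution function of a univariate Gaussian mixture.

\begin{algorithm}[t]
\caption{Antithetic sampling}\label{alg:anti}
\begin{algorithmic}
\Require $(p_n,\phi_n)_{n=1}^N$, $\gamma$, $m$, $K$, $(\ell_j)_{j=1}^k$
\State draw $G\sim\cN(0,H_T)$
\For{each sign $\pm$}
\State $G_T\gets\pm G$, \ $a^\pm\gets0$
\For{$t=T,\dots,1$, with $i$ the level of $t$}
\State $\hat G_t\gets\mathcal T_t(G_t)$ \Comment{adjust the residual}
\State draw $n_t=n$ with probability $\propto\pi_i(n)\exp\big(-\frac12|H_{t-1}^{-1/2}(\hat G_t-X_t(n))|^2\big)$
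\State $G_{t-1}\gets\hat G_t-X_t(n_t)$ \Comment{subtract the selected point}
\State $a^\pm_{n_t}\g a^\pm_{n_t}+\sqrt{v_i}/b_i(n_t)$
\EndFor
\EndFor
\State \Return $a=(a^++a^-)/2$
\end{algorithmic}
\end{algorithm}

Like Frank--Wolfe, Algorithm~\ref{alg:anti} repeatedly selects a point that is well aligned with a residual. The randomized selection and the maps $\mathcal T_t$ keep this residual exactly Gaussian. Progress is therefore determined by typical directions, whereas the inradius in \eqref{eq:fw} measures the worst direction.

\begin{proposition}\label{prop:anti}
Under \eqref{eq:flat}, the output $a\geq0$ of Algorithm~\ref{alg:anti} has the following properties.
\begin{enumerate}
\item It has at most $C\big(m+K+Km/\gamma+\gamma^{-1}\sum_j\ell_j\big)$ nonzero entries.
\item $\E a=p$, and for any fixed vectors $y_n$ in a Hilbert space,
\[
\E\Big\|\sum_n(a_n-p_n)y_n\Big\|^2\leq\frac{\Ep\|y\|^2}{27m}.
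\]
\item $\sum_na_n\phi_n=\zeta+z$, where $\E\zeta_j^2\leq4^{-\ell_j}/m$ for every $j$, and
\[
\E|z|^2\leq(K+1)^2e^{C\gamma}\mu.
\]
\end{enumerate}
\end{proposition}

The last bound remains small when $\gamma$ is a small multiple of $\log(1/\mu)$, so $m$ may be well below $k$. Geometrically decreasing weights are a device from sparse regression codes \citep{VST14}. The proof replaces summands by Gaussians one at a time and bounds each replacement by a transportation inequality and a $\chi^2$ computation, a strategy due to \citet{Zhai18}. Zhai's theorem is informative for isotropic sums with more terms than dimensions. The use of coherence, together with the weight schedule, is what permits fewer.

\subsection{Coreset construction}\label{sec:guarantee}

The full construction has three stages.
\begin{enumerate}
\item Rescale the data so that the leverage bound in \eqref{eq:flat} holds (Lemma~\ref{lem:flatten}).
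\item Run Algorithm~\ref{alg:anti}, giving direction $j$ a number of levels that is logarithmic in $\lambda_j$.
\item Cancel the small remaining term with a nonnegative correction (Lemma~\ref{lem:correct}), and sparsify the correction while preserving the largest eigendirections exactly (Lemma~\ref{lem:round}).
\end{enumerate}
When $\beta(U)$ is below an absolute constant, only the sparsification step is used.

\begin{theorem}\label{thm:main}
Consider any dataset, any scales, and any $\epsilon>0$. Let $U$ be as in \eqref{eq:white}, and suppose that $\Ep\ip{y}{x}^2\leq\epsilon^2$ for every unit vector $y$ orthogonal to $U$. Let $1\leq q\leq\max\{1,\log\beta(U)\}$. Then there is a coreset with $\|\cL(w)-\cL\|\leq\epsilon$ and size at most
\begin{equation}\label{eq:size}
C\Big(1+\frac kq+\frac{\tau}{\epsilon^2}+\sum_{j=1}^k\psi_q(\lambda_j/\epsilon^2)\Big).
\end{equation}
The construction above returns such a coreset with probability at least $1/2$.
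\end{theorem}

The natural choice of $U$ is a principal subspace.

\begin{corollary}\label{cor:spec}
Let $q\geq1$, and let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $\epsilon^2/q$. If $q=1$ or $\beta(U)\geq e^q$, there is a coreset with error at most $\epsilon$ and size at most $C(1+d_q(\Sigma,\epsilon))$.
\end{corollary}

If $\epsilon^2=m^{-1}\sum_{j>m}\lambda_j(\Sigma)$, then $d_1(\Sigma,\epsilon)\leq2m$. The case $q=1$ is thus the rate of \citet{NSU26}, and the new content is the case of large $q$. Taking $U$ to be the whole span gives a direct counterpart of \eqref{eq:fw}.

\begin{corollary}\label{cor:geom}
Let $U$ be the span of the $x_n$, let $d=\dim U\geq1$, and let $q=\max\{1,\log\beta(U)\}$. For every integer $M\geq1$ there is a coreset of size at most $M$ with
\begin{equation}\label{eq:geom}
\|\cL(w)-\cL\|\leq C\sqrt{\frac VM}\,\exp\Big(-\frac{cqM}{d}\Big).
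\end{equation}
\end{corollary}

In \eqref{eq:geom} the two rates multiply, while \eqref{eq:fw} is comparable to the smaller of two separate terms. The inradius has also disappeared.

For a concrete comparison, let the $\cL_n$ be independent and uniform on $\{-1,1\}^d$, with $N=d^2$ and $M=\lfloor d/2\rfloor$. With high probability $\Sigma$ is within a constant factor of $N^2I$. Since $r\leq2N$, we have $\nu^2=1-O(1/d)$, and \eqref{eq:fw} is of order $\sqrt{V/M}$. No bound that depends only on $\Sigma$ is of smaller order, because a linear image of a regular simplex has the same covariance. In contrast, Proposition~\ref{prop:beta} below gives $q\geq c\log N$, so \eqref{eq:geom} is smaller by a power of $N$.

\section{Optimality for independent data}\label{sec:iid}

We now let the $\cL_n$ be independent and identically distributed, with $\E\|\cL_1\|^2<\infty$ and covariance $\Sigma_*$. We use equal scales, so that coresets satisfy $\sum_nw_n=N$. Writing $Y_n=\cL_n-\E\cL_n$, we assume that
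\begin{equation}\label{eq:moment}
\big(\E|\ip{y}{Y_1}|^s\big)^{1/s}\leq\kappa\big(\E\ip{y}{Y_1}^2\big)^{1/2}\qquad\text{for all }y.
\end{equation}
For every $s\geq2$, this holds with a dimension-free $\kappa$ for log-concave vectors, and for vector-valued polynomials of bounded degree in independent Gaussians or random signs. One example is linear regression with jointly Gaussian covariates and response. In the next two results, $\alpha\in(0,1/2]$, $s$, and $\kappa$ are fixed, while the distribution, $U$, and $\epsilon$ may vary with $N$.

\begin{proposition}\label{prop:beta}
Assume \eqref{eq:moment} with $s\geq100/\alpha$. Let $U$ be a nonrandom subspace on which $P\Sigma_*P$ is nondegenerate, with $N^\alpha\leq\dim U\leq N^{1-\alpha}$. With probability tending to $1$, we have $\beta(U)\geq N^{\alpha/5}$, and the sample covariance of the $PY_n$ is at most $2P\Sigma_*P$.
\end{proposition}

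\begin{theorem}\label{thm:iid}
Assume \eqref{eq:moment} with $s\geq200/\alpha$. Let $D=d_{\log N}(\Sigma_*,\epsilon)$, and suppose that $N^\alpha\leq D\leq N^{1-\alpha}$. With probability tending to $1$, there is a coreset of size at most $CD/\alpha$ with $\|\cL(w)-\cL\|\leq N\epsilon$.
\end{theorem}

The converse below allows signed weights and unlimited computation. Its proof takes a union bound over supports, as \citet{Man20} did for the isotropic Gaussian location model.

\begin{theorem}\label{thm:lower}
Let the $\cL_n$ be Gaussian, with any mean and covariance $\Sigma_*$. Let $1\leq M\leq N/4$ be an integer and $q=\log(eN/M)$. If $d_q(\Sigma_*,\epsilon)\geq128M+1$, then with probability at least $1-e^{-M}$, every $w\in\R^N$ with at most $M$ nonzero entries and $\sum_nw_n\geq N/2$ satisfies $\|\cL(w)-\cL\|>N\epsilon$.
\end{theorem}

Since $\log(eN/M)\leq\log N$ for $M\geq3$, we may take $M=\lfloor(D-1)/128\rfloor$ and combine the two theorems.

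\begin{corollary}\label{cor:opt}
For Gaussian data with $N^\alpha\leq D\leq N^{1-\alpha}$, the smallest coreset with error at most $N\epsilon$ has size between $D/129$ and $CD/\alpha$, with probability tending to $1$.
\end{corollary}

For example, suppose that $\lambda_j(\Sigma_*)=j^{-1-2b}$ with $b>0$. For $q=\log N$, the number $D$ is of order $q^{-1}(q/\epsilon^2)^{1/(1+2b)}$. In the polynomial range of $M$, the optimal value of $\|\cL(w)-\cL\|/N$ for Gaussian data is then of order
\[
M^{-1/2}(M\log N)^{-b},
\]
whereas the worst-case spectral rate is $M^{-1/2-b}$.

In the Gaussian location model of \citet[Section 6]{CB19}, these results also concern the posterior. With the Fisher norm and $\sum_nw_n=N$, the Kullback--Leibler divergence between the two posteriors is exactly $\|\cL(w)-\cL\|^2/(2N+2)$.

\section{Conclusion}

We have given a coreset guarantee that applies to every dataset, is never worse than the effective dimension bound by more than a constant, and saves up to a factor of order $\log N$ in size on incoherent data. For Gaussian data in the polynomial regime, the size is optimal for every covariance.

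The results have several limitations. By \eqref{eq:mumin}, the gain $q$ is at most of order $\log k$. When $N$ is superpolynomial in the dimension, \eqref{eq:fw} can therefore be the better bound; running both constructions and keeping the better output retains both guarantees. Our absolute constants are large. We also treat two convex programs and the univariate inversions as exact operations, and we have not evaluated the construction numerically. It remains open to find the sharp constant in the exponent of \eqref{eq:geom}, and to decide whether $B$ and $\rho$ can be removed from the definition of $\beta$.

\appendix
\section{Technical results and proofs}\label{sec:proofs}

We begin with two known inequalities. Lemma~\ref{lem:kl} then bounds the cost of a single draw, and Lemmas~\ref{lem:flatten}--\ref{lem:round} supply the other stages of the construction.

\begin{lemma}[\citealp{Tal96}; see also \citealp{BKM05}]\label{lem:talagrand}
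Let $\mathcal T$ be the increasing triangular map carrying $\cN(0,I)$ to a finite mixture $\mathcal M$ of nondegenerate Gaussians. If $g\sim\cN(0,I)$, then $\E|\mathcal T(g)-g|^2\leq2\KL(\mathcal M\,\|\,\cN(0,I))$.
\end{lemma}

\begin{lemma}[\citealp{Rud99}]\label{lem:rudelson}
Let $Z_1,\dots,Z_N$, $N\geq2$, be independent and identically distributed in a separable Hilbert space, with $\|\E Z_1\otimes Z_1\|\leq1$. Put $\delta^2=N^{-1}\log N\;\E\max_n\|Z_n\|^2$. Then, in operator norm,
\[
\E\Big\|\frac1N\sum_nZ_n\otimes Z_n-\E Z_1\otimes Z_1\Big\|\leq C(\delta+\delta^2).
\]
\end{lemma}

This form follows by symmetrizing and applying Rudelson's inequality for Rademacher sums in the span of the sample. If $\Delta$ is the left side, these two steps give $\Delta\leq C\delta\sqrt{1+\Delta}$.

We will also use the following fact. For independent copies $Y,Y'$ of a bounded random vector and a positive semidefinite matrix $W$,
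\begin{equation}\label{eq:tensor}
\E(Y^TWY')^4=\big|(W^{1/2})^{\otimes4}\,\E Y^{\otimes4}\big|^2\leq\|W\|^4\,\E\ip{Y}{Y'}^4.
\end{equation}

\begin{lemma}\label{lem:kl}
Let $Y\in\R^k$ be centered and finitely supported, with $|Y|^2\leq R$ for some $R\geq1$. Suppose that its covariance satisfies $S\preceq\theta I$ with $\theta\leq16/17$. Let $\mathcal M$ be the law of $Y+(I-S)^{1/2}g$, where $g\sim\cN(0,I)$ is independent of $Y$. Then
\[
\KL(\mathcal M\,\|\,\cN(0,I))\leq e^{CR}\Big(\theta^2+\theta\sqrt{k\,\E\ip{Y}{Y'}^4}\Big).
\]
\end{lemma}

\begin{proof}
It suffices to bound the $\chi^2$ divergence. Let $W=(I-S^2)^{-1}\preceq9I$, and put
\[
G=Y^TWY',\qquad Q=Y^TSWY,\qquad Q'=Y'^TSWY'.
\]
Gaussian integration in an eigenbasis of $S$ gives
\[
1+\chi^2=(\det W)^{1/2}\,\E\exp\big(G-\tfrac12Q-\tfrac12Q'\big).
\]
We have $\log\det W\leq\tr(W-I)=\tr S^2W=\E Q$. Hence $1+\chi^2\leq\E e^{G-D}$, where $D=\frac12(Q+Q'-\E Q)$. Note that $|G|\leq9R$ and $|D|\leq9\theta R$. Since $Y$ and $Y'$ are independent and centered, $\E G=\E GD=0$. Taylor's theorem now gives
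\[
\chi^2\leq\tfrac12(\E G^2-\E Q)+\tfrac12\E D^2+e^{18R}\big(\E|G|^3+\E|D|^3\big).
\]
In the first term, $\E G^2=\tr S^2W^2$, so
\[
\E G^2-\E Q=\tr S^4W^2\leq81\theta^3\tr S\leq81\theta^2R.
\]
The terms involving $D$ are at most $e^{CR}\theta^2$. Finally, $\E|G|^3\leq(\E G^2\,\E G^4)^{1/2}$, where $\E G^2\leq81\theta^2k$ and, by \eqref{eq:tensor}, $\E G^4\leq9^4\E\ip{Y}{Y'}^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anti}]
\emph{The schedule.} We have $h_i\leq2k$, $k_i\leq k$, and $\sum_ik_i\leq\sum_j(\ell_j+1)$. For $i\geq1$, this gives $m_i\leq4m$ and $m_i/2+h_i/\gamma\leq b_i^2\leq6m$. Thus $\sum_{i\geq1}2^{-i}b_i\leq3\sqrt m$, and $A/2\leq b_0\leq A$. As $A$ ranges over $[6\sqrt m,7\sqrt m]$, the quantity $\Ep b_0^2$ increases continuously by at least $7m$, so a suitable $A$ exists. For every $i\geq0$ we now have
\begin{equation}\label{eq:schedule}
\Ep b_i^2=m_i\geq\frac m\gamma,\qquad b_i^2\geq\max\Big\{\frac{m_i}4,\frac{h_i}\gamma\Big\},\qquad \sum_{i=0}^K\sqrt{v_i}\,b_i(n)=1.
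\end{equation}
Also $T\leq49m+K(1+m/\gamma)+2\gamma^{-1}(k+\sum_j\ell_j)$, which proves (1).

\emph{The law of one run.} We claim that $G_t\sim\cN(0,H_t)$ and that $G_t,n_{t+1},\dots,n_T$ are independent. This holds for $t=T$. If it holds for $t$, then $\hat G_t$ has the mixture law, and $n_t$ is drawn from the conditional law of the mixture label. Hence $n_t\sim\pi_i$, and $G_{t-1}\sim\cN(0,H_{t-1})$ is independent of $n_t$. This pair is a function of $G_t$ and fresh randomness, so the claim holds for $t-1$.

Each run is therefore an independent importance sample. By \eqref{eq:schedule}, $\E a_n^\pm=p_n\sum_i\sqrt{v_i}b_i(n)=p_n$. Independence gives
\[
\E\Big\|\sum_n(a_n^\pm-p_n)y_n\Big\|^2\leq\sum_iv_i\,\Ep\|y\|^2\leq\frac{4\,\Ep\|y\|^2}{3A^2}\leq\frac{\Ep\|y\|^2}{27m}.
\]
Statement (2) follows by convexity.

\emph{The cost of one draw.} Fix $t$ in level $i$, and regard $J_t$ and $X_t$ as random vectors under $\pi_i$. Then $\E J_tJ_t^T=(v_i/m_i)I$ and $\E J_t=\sqrt{v_i}\,\Ep[b_i\phi]/m_i$. By Bessel's inequality and \eqref{eq:schedule},
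\[
|\Ep[b_i\phi]|^2\leq m_i-(\Ep b_i)^2\leq\tfrac34m_i,\qquad\text{so}\qquad \frac{v_i}{4m_i}I\preceq\Cov X_t\preceq\frac{v_i}{m_i}I.
\]
It follows that $H_t\preceq3v_0I\preceq I/m$. Moreover $H_{t-1}\succeq v_iI/16$. For $i<K$ this comes from the completed level $i+1$, and for $i=K$ it comes from $H_0$. Since also $H_{t-1}\succeq H_0$, we get $H_{t-1}\succeq(H_0+v_iI)/32$, and hence
\[
J_t^TH_t^{-1}J_t\leq32h_i/b_i^2\leq32\gamma.
\]

Let $Y=H_t^{-1/2}X_t$ and $S=\Cov Y$. Then $|Y|^2\leq128\gamma$. From $\Cov X_t\preceq(16/m_i)H_{t-1}$ we obtain $S\preceq\theta I$ with $\theta=16/(m_i+16)$. Centering one argument of a bilinear form multiplies its $L^4$ norm by at most $2$. Together with \eqref{eq:tensor} and \eqref{eq:schedule}, this gives
\[
\E\ip{Y}{Y'}^4\leq\frac C{v_i^4}\E\ip{J_t}{J_t'}^4=\frac C{m_i^2}\,\Ep\frac{\ip{\phi}{\phi'}^4}{b_i^2\,b_i'^2}\leq\frac{C\mu^2k^3}{m_i^4}.
\]
The vector $H_t^{-1/2}\hat G_t$ has the law of $Y+(I-S)^{1/2}g$. Lemmas~\ref{lem:talagrand} and~\ref{lem:kl} therefore yield
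\[
\E|\hat G_t-G_t|^2\leq\frac{e^{C\gamma}}{m_i^2}\Big(\frac1m+\frac{\mu k^2}{m\,m_i}\Big)\leq\frac{e^{C\gamma}\mu}{m_i^2}.
\]
In the last step we used $k^2/(mm_i)\leq\gamma^3$ and $1/m\leq\gamma/k\leq\gamma\mu$, the latter by \eqref{eq:mumin}.

\emph{Cancellation.} Since $\sum_t\E J_t=\Ep\phi=0$, each run satisfies
\[
\sum_na_n^\pm\phi_n=\sum_tX_t(n_t)=\pm G-G_0^\pm+z^\pm,\qquad z^\pm=\sum_t(\hat G_t^\pm-G_t^\pm).
\]
Minkowski's inequality gives $\E|z^\pm|^2\leq(K+1)^2e^{C\gamma}\mu$. Averaging the two runs cancels $G$. Statement (3) follows with $\zeta=-(G_0^++G_0^-)/2$ and $z=(z^++z^-)/2$.
\end{proof}

The next lemma is a one-sided version of the change of density of \citet{Lewis78}.

\begin{lemma}\label{lem:flatten}
In the setting of Definition~\ref{def:beta}, there are numbers $c_n\in(0,2]$, vectors $\tilde\phi_n\in\R^k$, and a matrix $F$ with the following properties. The numbers $\tilde p_n=p_n/c_n$ sum to $1$, and $(\tilde p,\tilde\phi)$ satisfies \eqref{eq:flat} with $2B^2\mu$ in place of $\mu$. Moreover,
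\[
c_n\phi_n=F\tilde\phi_n,\qquad \|F\|^2\leq2,\qquad F^T\Lambda F=\diag(\tilde\lambda_j)\quad\text{with }\tilde\lambda_j\leq2\lambda_j.
\]
\end{lemma}

\begin{proof}
For $\omega\in(0,1]^N$ let $\Gamma=\Ep[\omega\phi\phi^T]$, and minimize $\log\det\Gamma+k\,\Ep[1/\omega]$. This objective is convex in $\log\omega$ by the Cauchy--Binet formula. Since $\omega_{\min}I\preceq\Gamma\preceq I$, it diverges as $\omega_{\min}\to0$, so a minimizer exists. The first-order conditions are
\[
\omega_n^2\,\phi_n^T\Gamma^{-1}\phi_n\leq k,\qquad\text{with equality if }\omega_n<1.
\]
Thus $Z:=\Ep[1/\omega]\leq1+k^{-1}\Ep[\omega\,\phi^T\Gamma^{-1}\phi]=2$. If $\omega_{\min}<1$, the equality at a minimizing index gives $k\leq\omega_{\min}Bk$. In either case $\Gamma\succeq I/B$.

Put $c_n=Z\omega_n$, $\tilde\phi_n=\sqrt Z\,\omega_nO\Gamma^{-1/2}\phi_n$, and $F=\sqrt Z\,\Gamma^{1/2}O^T$. Here the orthogonal matrix $O$ is chosen to make $F^T\Lambda F$ diagonal with decreasing entries. These entries are the eigenvalues of $Z\Lambda^{1/2}\Gamma\Lambda^{1/2}\preceq2\Lambda$. The first three conditions in \eqref{eq:flat} follow by substitution. For the fourth, \eqref{eq:tensor} gives
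\[
\mathrm{E}_{\tilde p}\ip{\tilde\phi}{\tilde\phi'}^4=Z^2\,\Ep\big[\omega^3\omega'^3(\phi^T\Gamma^{-1}\phi')^4\big]\leq4B^4\mu^2k^3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:correct}
For every $z\in\R^k$ there is $u\in\R_+^N$ with $\Ep[u\phi]=-z$ and $\Ep u^2\leq|z|^2/\rho^2$.
\end{lemma}

\begin{proof}
The function $y\mapsto\frac12\Ep\ip y\phi_+^2+\ip yz$ is convex, differentiable, and coercive. Let $y$ be a minimizer and put $u_n=\ip y{\phi_n}_+$. Stationarity gives $\Ep[u\phi]=-z$. Hence $\Ep u^2=-\ip yz\leq|y||z|\leq(\Ep u^2)^{1/2}|z|/\rho$.
\end{proof}

The following rounding argument is in the style of \citet{BF81}. \citet{NSU26} give a compression result of the same kind; we include a proof of the version that we need.

\begin{lemma}\label{lem:round}
Let $a\in\R_+^N$ and $m\geq1$. Let $U_0$ be a subspace of dimension $k_0$, and let $\delta_n\geq\dist(x_n,U_0)$ be positive. There is $\hat a\geq0$ with at most $m+2k_0+4$ nonzero entries such that $\sum_n\hat a_n=\sum_na_n$ and
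\[
\Big\|\sum_n(\hat a_n-a_n)x_n\Big\|^2\leq\frac2m\Big(\sum_na_n\delta_n\Big)^2.
\]
\end{lemma}

\begin{proof}
Assume $a\neq0$. Let $\Delta=\sum_na_n\delta_n$, let $P_0$ project onto $U_0$, and put $y_n=(I-P_0)x_n/\delta_n$, so that $\|y_n\|\leq1$. Start from $t_n=t_n^0=ma_n\delta_n/\Delta$. Call an index \emph{free} if $0<t_n<1$. We change only free coordinates, and we keep
\[
\sum_nt_n=m,\qquad \sum_nt_n/\delta_n,\qquad \sum_nt_nP_0x_n/\delta_n
\]
fixed. These are $k_0+2$ linear constraints. Consider the potential
\[
\Psi(t)=\Big\|\sum_n(t_n-t_n^0)y_n\Big\|^2+2\sum_{n:\,t_n^0<1}t_n(1-t_n),
\]
which is initially at most $2m$.

Suppose that $f>2k_0+4$ indices are free. The permitted directions form a subspace of dimension at least $f/2$, and the quadratic form $\|\sum_nv_ny_n\|^2$ has trace at most $f$ on it. Some permitted unit vector $v$ therefore has $\|\sum_nv_ny_n\|^2\leq2$, which makes $\Psi$ concave along $v$. Moving along $v$ or $-v$ until a free coordinate reaches $0$ or $1$ does not increase $\Psi$.

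Repeat until at most $2k_0+4$ indices are free. At most $m$ indices have $t_n\geq1$. The weights $\hat a_n=\Delta t_n/(m\delta_n)$ have squared error at most $(\Delta/m)^2\cdot2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale the data so that $\epsilon=25$. By \eqref{eq:psi}, it suffices to obtain size $CS_q$, where
\[
S_q=1+k/q+\tau+\sum_{j=1}^k\psi_q(\lambda_j).
\]
Below, $c_0\in(0,1)$ is a sufficiently small absolute constant, and $Q_0\geq1/c_0$ is then a sufficiently large one.

If $q\leq Q_0$, apply Lemma~\ref{lem:round} with $a=p$, $U_0=U$, $\delta_n=1+\|x_n^\perp\|$, and $m=1+\tau$. The squared error is at most $4$, and the size is at most $\tau+2k+5\leq CS_q$.

Now suppose that $q>Q_0$, and put $Q=\log(1/\mu)$. Since $e^q\leq\beta(U)\leq1/\mu$, and by \eqref{eq:mumin},
\begin{equation}\label{eq:Q}
Q\geq q,\qquad B^2\mu/\rho^2\leq e^{-Q/2},\qquad Q^2\leq k.
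\end{equation}
As $S_Q\leq S_q$, it suffices to obtain size $CS_Q$.

\emph{Sampling.} Apply Proposition~\ref{prop:anti} to the pair $(\tilde p,\tilde\phi)$ from Lemma~\ref{lem:flatten}, with
\[
\gamma=c_0Q,\quad m=1+\frac k\gamma+\tau,\quad K=\lceil Q\rceil,\quad \ell_j=\min\big\{K,\lceil\log_4(1+Q\tilde\lambda_j)\rceil\big\}.
\]
Call the output $\tilde a$, and set $a_n=c_n\tilde a_n$. We have $K\leq2Q\leq2m$ by \eqref{eq:Q}, and $\ell_j\leq1+2Q\psi_Q(\lambda_j)$. So $a$ has at most $CS_Q$ nonzero entries.

Write $\sum_n\tilde a_n\tilde\phi_n=\zeta+z$ as in the proposition. Split $\zeta=\zeta^{(1)}+\zeta^{(2)}$, where $\zeta^{(1)}$ holds the coordinates with $\ell_j<K$. With $\bar z=F(\zeta^{(2)}+z)$,
\[
\sum_na_nx_n=\Lambda^{1/2}\bar z+R,\qquad R=\Lambda^{1/2}F\zeta^{(1)}+\sum_n\tilde a_nc_nx_n^\perp.
\]
The two terms of $R$ are orthogonal. If $\ell_j<K$, then $\tilde\lambda_j4^{-\ell_j}\leq1/Q$. Also $\mathrm{E}_{\tilde p}[cx^\perp]=0$ and $\mathrm{E}_{\tilde p}\|cx^\perp\|^2\leq2\tau$. Parts (2) and (3) of the proposition give
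\[
\E\|R\|^2\leq\frac k{Qm}+\frac{2\tau}{27m}\leq2.
\]
Next, $\E|\zeta^{(2)}|^2\leq k4^{-K}/m\leq\gamma\mu$. By \eqref{eq:Q} and the choice of $c_0$ and $Q_0$,
\[
\E|\bar z|^2\leq CQ^2e^{Cc_0Q}B^2\mu\leq\rho^2e^{-Q/4}.
\]
Here the constants $C$ do not depend on $c_0$. Finally, part (2) with $y_n=c_n$ shows that $\sum_na_n$ has mean $1$ and variance at most $2/27$. By the inequalities of Markov and Chebyshev, with probability at least $1-\frac8{27}-\frac1{10}-\frac1{10}>\frac12$,
\begin{equation}\label{eq:good}
\sum_na_n\geq\tfrac12,\qquad \|R\|^2\leq20,\qquad |\bar z|^2\leq10\rho^2e^{-Q/4}.
\end{equation}

\emph{Correction.} Assume \eqref{eq:good}. Lemma~\ref{lem:correct} gives $u\geq0$ with $\Ep u^2\leq10e^{-Q/4}$ and
\[
\Ep[ux]=-\Lambda^{1/2}\bar z+\Ep[ux^\perp].
\]
By Cauchy--Schwarz and the hypothesis on directions orthogonal to $U$, we have $\|\Ep[ux^\perp]\|^2\leq25^2\,\Ep u^2\leq1$.

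Let $U_0\subseteq U$ be spanned by the eigendirections with $Q\lambda_j>e^{Q/4}$. Each of them has $\psi_Q(\lambda_j)\geq1/4$, so $\dim U_0\leq4S_Q$. With $\delta_n=1+\dist(x_n,U_0)$,
\[
\Ep\delta^2\leq2\big(1+ke^{Q/4}/Q+\tau\big)\leq2me^{Q/4}.
\]
Apply Lemma~\ref{lem:round} to the weights $p_nu_n$. This gives $\hat a\geq0$ with at most $CS_Q$ nonzero entries and
\[
\Big\|\sum_n\hat a_nx_n-\Ep[ux]\Big\|^2\leq\frac2m\,\Ep u^2\;\Ep\delta^2\leq40.
\]
The weights $a+\hat a$ have total mass at least $1/2$, and
\[
\Big\|\sum_n(a_n+\hat a_n)x_n\Big\|\leq\sqrt{20}+1+\sqrt{40}<12.
\]
By \eqref{eq:normalize}, they define a coreset with error below $25$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
The variance in any direction orthogonal to $U$ is at most $\epsilon^2/q$, so Theorem~\ref{thm:main} applies. By \eqref{eq:psi}, $k/q+\tau/\epsilon^2\leq2d_q(\Sigma,\epsilon)$.
\end{proof}

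\begin{proof}[Proof of Corollary~\ref{cor:geom}]
Here $\tau=0$, and $q\leq d$ by \eqref{eq:mumin}. By Jensen's inequality, the size in \eqref{eq:size} is at most
\[
C_1\frac dq\Big(2+\log\Big(1+\frac{qV}{d\epsilon^2}\Big)\Big)
\]
for an absolute constant $C_1$. Let $y=qM/(C_1d)$. If $y\geq4$, take $\epsilon^2=(qV/d)e^{-y/4}$. The size is then at most $M$, because $2+\log(1+e^{y/4})\leq y$. Moreover,
\[
\epsilon^2=C_1\frac VM\,ye^{-y/4}\leq8C_1\frac VM\,e^{-y/8}.
\]
If $y<4$, importance sampling provides a coreset with squared error at most $V/M\leq e^{1/2}(V/M)e^{-y/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
Let $k=\dim U$. Let $\xi_n\in\R^k$ be $PY_n$ whitened by its population covariance, and put
\[
\hat\xi_n=(1,\xi_n),\qquad \Gamma=\frac1N\sum_n\hat\xi_n\hat\xi_n^T.
\]
Then $\E\Gamma=I$, and $\hat\xi_n$ satisfies \eqref{eq:moment} with constant $2\kappa$. Minkowski's inequality gives $(\E|\hat\xi_n|^s)^{2/s}\leq8\kappa^2k$, so $\E\max_n|\hat\xi_n|^2\leq8\kappa^2kN^{2/s}$. By Lemma~\ref{lem:rudelson}, $\|\Gamma-I\|\to0$ in probability. This proves the claim about the sample covariance, and shows that the sample mean $\bar\xi$ tends to $0$. It also shows that the event
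\[
\mathcal E=\Big\{\|\Gamma-I\|\leq\tfrac12,\ \max_n|\hat\xi_n|^2\leq kN^{3/s}\Big\}
\]
has probability tending to $1$. On $\mathcal E$,
\[
1+\ip{\phi_n}{\phi_{n'}}=\hat\xi_n^T\Gamma^{-1}\hat\xi_{n'},
\]
because both sides are the kernel of the orthogonal projection in $L^2(p)$ onto the span of the constants and the coordinates of $\xi$. In particular $B\leq2N^{3/s}$.

\emph{Coherence.} Let $\Gamma_n=\Gamma-\hat\xi_n\hat\xi_n^T/N$. For large $N$ we have $\Gamma_n\succeq I/4$ on $\mathcal E$, and the Sherman--Morrison formula gives
\[
|\hat\xi_n^T\Gamma^{-1}\hat\xi_{n'}|\leq|\hat\xi_n^T\Gamma_n^{-1}\hat\xi_{n'}|.
\]
For $n\neq n'$, the vector $\hat\xi_n$ is independent of $(\Gamma_n,\hat\xi_{n'})$. Replace $\mathcal E$ by the larger event $\{\Gamma_n\succeq I/4\}$ and condition on this pair. This yields
\[
\E\big[\ip{\phi_n}{\phi_{n'}}^4\,1_{\mathcal E}\big]\leq C_\kappa\big(1+\E|\hat\xi_{n'}|^4\big)\leq C_\kappa k^2.
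\]
For $n=n'$ the same expectation is at most $16\,\E|\hat\xi_n|^8\leq C_\kappa k^4$. Hence
\[
\E[\mu^21_{\mathcal E}]\leq C_\kappa(1/k+k/N)\leq C_\kappa N^{-\alpha},
\]
and $\mu\leq N^{-\alpha/3}$ with probability tending to $1$.

\emph{Balance.} For a unit vector $y$, H\"older's inequality and \eqref{eq:moment} give $\E|\ip y{\xi_1}|\geq\kappa^{-2}$. By symmetrization and the contraction principle \citep[Theorem 4.12]{LT91},
\[
\E\sup_{|y|=1}\Big|\Ep|\ip y\xi|-\E|\ip y{\xi_1}|\Big|\leq4\sqrt{k/N}.
\]
So with probability tending to $1$, every function $f=\ip y{\xi-\bar\xi}$ with $|y|=1$ has $\Ep|f|\geq\kappa^{-2}/2$ and $\Ep f^2\leq2$. Since $\Ep f=0$, we get $\Ep f_+\geq\kappa^{-2}/4$, and therefore $\rho\geq\kappa^{-2}/6$.

Together these bounds give $\beta(U)\geq c_\kappa N^{\alpha/3-12/s}\geq N^{\alpha/5}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Rescale so that $\epsilon=1$, and write $\ell=\log N$. Let $U$ be spanned by the first $k$ eigenvectors of $\Sigma_*$, where $k=\min\{\operatorname{rank}\Sigma_*,\lceil2\ell D\rceil\}$. For large $N$ we have $N^\alpha\leq D\leq k\leq N^{1-\alpha/2}$.

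For $j>k$, we have $\psi_\ell(\lambda_j(\Sigma_*))<1/(2\ell)$. By \eqref{eq:psi}, this implies $\lambda_j(\Sigma_*)<1/\ell$ and
\[
\tau_*:=\sum_{j>k}\lambda_j(\Sigma_*)\leq2D.
\]
Let $Y_n^\perp=Y_n-PY_n$. Minkowski's inequality gives $(\E\|Y_n^\perp\|^s)^{2/s}\leq\kappa^2\tau_*$. By Chebyshev's inequality and Lemma~\ref{lem:rudelson}, with probability tending to $1$ the operator $N^{-1}\sum_nY_n^\perp\otimes Y_n^\perp$ has trace at most $4D$ and norm at most $1$. Subtracting the sample mean can only decrease this operator.

Proposition~\ref{prop:beta}, applied with $\alpha/2$, allows $q=\alpha\ell/10$. It also bounds the sample eigenvalues on $U$ by $2\lambda_j(\Sigma_*)$. Now apply Theorem~\ref{thm:main} to $x_n=N(Y_n-\bar Y)$, where $\bar Y$ is the sample mean, with tolerance $N$. Since $k/q\leq30D/\alpha$ and $\psi_q(2t)\leq(20/\alpha)\psi_\ell(t)$, the size is at most $CD/\alpha$.
\end{proof}

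\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\epsilon=1$. Applying a linear contraction to the data cannot increase any error. First project out $\E\cL_1$. This centers the data and, by interlacing, lowers $d_q$ by at most $1$. Then contract along the eigendirections, so that the covariance eigenvalues $t_j$ satisfy
\[
t_j\leq\frac{e^q-1}{q},\qquad \sum_j\log(1+qt_j)=128qM.
\]
Let $t_*=e^q/q$. Concavity of the logarithm gives $\sum_jt_j\leq128Mt_*$. Call the transformed data $Z_n$, and let $\mathcal Zy=\sum_ny_nZ_n$ for $y\in\R^N$.

For a fixed unit vector $y$, the variable $\|\mathcal Zy\|^2$ is distributed as $\sum_jt_jg_j^2$, with independent standard normal $g_j$. Thus
\[
\E e^{-q\|\mathcal Zy\|^2/2}=e^{-64qM},\qquad \E e^{\|\mathcal Zy\|^2/(4t_*)}\leq\exp\Big(\sum_j\frac{t_j}{2t_*}\Big)\leq e^{64M}.
\]
By Markov's inequality, except with probability $2e^{-32qM}$,
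\begin{equation}\label{eq:net}
64M\leq\|\mathcal Zy\|^2\leq512Me^q.
\end{equation}

For each set $S$ of $M$ indices, let $E_S\subseteq\R^N$ be spanned by the all-ones vector $\mathbf 1$ and the coordinate vectors indexed by $S$. The unit sphere of $E_S$ has an $(e^{-q}/12)$-net with at most $(36e^q)^{M+1}\leq e^{10qM}$ points, and there are at most $e^{qM}$ sets $S$. So \eqref{eq:net} holds on all of these nets with probability at least $1-2e^{-21qM}\geq1-e^{-M}$.

On this event, $\mathcal Z$ has norm at most $46\sqrt{Me^q}$ on each $E_S$. Approximation by a net point then gives $\|\mathcal Zy\|>4\sqrt M\,|y|$ for all nonzero $y\in E_S$. If $w$ is supported in $S$ and $\sum_nw_n\geq N/2$, then $y=(w-\mathbf 1)/N$ lies in $E_S$, and
\[
\sqrt M\,|y|\geq\sum_{n\in S}y_n\geq\frac12-\frac MN\geq\frac14.
\]
Therefore $\|\cL(w)-\cL\|/N\geq\|\mathcal Zy\|>1$.
\end{proof}

\end{document}
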